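# One Gadget for the Hardness of Approximately Maximizing Agreements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-David, Eiron and Long proved that maximum agreement is NP-hard to approximate within $770/767-\epsilon$ for monomials, monotone monomials and axis-aligned hyper-rectangles, and within $418/415-\epsilon$ for closed balls and half-spaces. We obtain all five results, with the larger factor $34/33-\epsilon$, from a single sample. The sample lists the truth tables of a system of parity equations, and its analysis rests on the fact that changing one bit changes a parity. The only result quoted is Håstad's theorem on linear equations modulo 2, on which the original proof also depends.

## 1 INTRODUCTION

An agnostic learner has to compete with the best hypothesis in a class, even when no hypothesis fits the data perfectly. The underlying optimization problem is to find a member of the class that labels as many of the given examples correctly as possible. This note gives a short proof that, for five standard classes, the problem remains NP-hard when a small constant-factor loss is allowed.

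Exact maximization was shown to be hard by Angluin and Laird [2] for monotone monomials, and by Kearns and Li [11] for monomials. Amaldi and Kann [1] ruled out an approximation scheme for half-spaces. Ben-David, Eiron and Long [3] then established the five bounds quoted in the abstract. Their argument starts from the hardness of MAX-E2-SAT, which Håstad [10] derived from his theorem on parity equations using a gadget of Trevisan, Sorkin, Sudan and Williamson [12]. It continues with two more gadgets, three separate analyses, and a further reduction for monotone monomials.

Bshouty and Burroughs [4] improved the constants class by class, reaching $59/58$ for monomials and $85/84$ for half-spaces.¹ The optimal factor $2-\epsilon$ was obtained for monomials by Feldman [6], using a multi-prover proof system. For half-spaces it is due to Guruswami and Raghavendra [9] and to Feldman, Gopalan, Khot and Ponnuswami [7]. Feldman, Guruswami, Raghavendra and Wu [8] showed that this factor persists when an algorithm may output a half-space and need only compete with monomials. Their proof uses smooth Label Cover, an invariance principle and the critical index of a half-space.

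Our contribution is therefore the proof rather than the bound. We go directly from parity equations to examples, so the intermediate optimization problem and its gadget disappear. Each example is a row of a truth table, and no extra examples are needed to enforce consistency or to fix the shape of the hypothesis. A good assignment gives a good monotone monomial, and a good half-space gives a good assignment. On the Boolean cube all five classes lie between these two, so one analysis serves them all.

Several ingredients are borrowed. From [3] come the use of one coordinate per literal, the monomial attached to an assignment, and the identification of rectangles with monomials on the cube. That paper also reads an assignment from the weights of a half-space, and argues that accepting certain positive points forces the acceptance of negative ones. Pairing monomials on one side of a reduction with half-spaces on the other is the plan of [8]. Listing the satisfying assignments of each constraint is familiar from Feige et al. [5]. What I have not seen elsewhere is the gadget of Section 4.1 and its analysis in Lemma 7.

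Section 2 fixes notation and Section 3 states the results. Section 4 gives the reduction, and Section 5 carries it to all five classes. Section 6 records two consequences for model selection.

¹ My description of [4] follows its abstract and the accounts in [6, 8]. I have not compared its proofs with this one line by line.

## 2 PRELIMINARIES

**Definition 1** *A sample $S$ is a finite multi-set of examples $(x,y)$, where $x$ is a point and $y\in\{0,1\}$. A hypothesis agrees with $(x,1)$ if it accepts $x$, and with $(x,0)$ if it rejects $x$. For a class $\mathcal C$, let $\mathrm{opt}_{\mathcal C}(S)$ be the largest number of examples of $S$, counted with multiplicity, with which a member of $\mathcal C$ agrees.*

**Definition 2** *For $\gamma\ge1$, a $\gamma$-approximation algorithm for $\mathcal C$ Maximum Agreement takes a sample $S$ and returns a member of $\mathcal C$ that agrees with at least $\mathrm{opt}_{\mathcal C}(S)/\gamma$ of its examples.*

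These conventions, including repeated examples, are those of [3]. The dimension $d$ is part of the input. Algorithms output rational parameters, so the agreements of an output can be counted in polynomial time. *The five classes* are the following.

**Monomials** Conjunctions of literals $x_j$ and $\bar x_j$, on $\{0,1\}^d$.

**Monotone Monomials** Monomials without negated literals.

**Hyper-Rectangles** Products of $d$ closed intervals.

**Closed Balls** Sets $\{x\in\mathbf R^d:\|x-z\|\le r\}$, with the Euclidean norm and $r\ge0$.

**Half-spaces** Sets $\{x\in\mathbf R^d: w\cdot x\ge\theta\}$.

An instance $I$ of MAX-E3-LIN-2 is a list of $m$ equations in Boolean variables $v_1,\dots,v_n$. Each has the form $v_i+v_j+v_k\equiv b \pmod 2$, with $i,j,k$ distinct. Let $\mathrm{opt}(I)$ be the largest number of equations that one assignment satisfies.

**Theorem 3** (Håstad [10], Theorem 5.4, in gap form) *For each fixed $\delta\in(0,1/4)$, it is NP-hard to distinguish instances with $\mathrm{opt}(I)\ge(1-\delta)m$ from instances with $\mathrm{opt}(I)\le(1/2+\delta)m$.*

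## 3 MAIN RESULTS

The reduction is summarized by two inequalities.

**Theorem 4** *From an instance $I$ of MAX-E3-LIN-2 with $m$ equations, one can construct in polynomial time a sample $f(I)$ of Boolean points such that, for each of the five classes $\mathcal C$,*
$$17\,\mathrm{opt}(I)\;\le\;\mathrm{opt}_{\mathcal C}(f(I))\;\le\;16m+\mathrm{opt}(I).$$

Together with Theorem 3, they give the hardness result.

**Theorem 5** *Let $\mathcal C$ be any of the five classes, and let $1\le\gamma<34/33$. Unless P=NP, $\mathcal C$ Maximum Agreement has no polynomial time $\gamma$-approximation algorithm.*

Since $770/767<418/415<34/33$, this contains all the main results of [3], namely its Theorems 4–8.

## 4 MONOTONE MONOMIALS AND HALF-SPACES

### 4.1 GADGET CONSTRUCTION

The points have $2n$ coordinates, indexed by pairs $(i,c)$ with $1\le i\le n$ and $c\in\{0,1\}$.

A *row* of an equation $E$ is one of the eight assignments $s=(s_i,s_j,s_k)$ to its variables $v_i,v_j,v_k$. Let $x(s)$ be the point that is 0 in the coordinates $(i,s_i)$, $(j,s_j)$, $(k,s_k)$ and 1 elsewhere. We say that a hypothesis accepts the row $s$ if it accepts $x(s)$.

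The gadget $\phi(E)$ consists of

- one copy of $(x(s),1)$ for each of the four rows $s$ that satisfy $E$;
- four copies of $(x(s),0)$ for each of the four rows $s$ that violate $E$.

Thus $\phi(E)$ has 4 positive and 16 negative examples. The sample $f(I)$ is the multi-set union of the $m$ gadgets.

| Row | Point (label 1, one copy) | Row | Point (label 0, four copies) |
|---|---|---|---|
| 100 | 10 01 01 | 000 | 01 01 01 |
| 010 | 01 10 01 | 011 | 01 10 10 |
| 001 | 01 01 10 | 101 | 10 01 10 |
| 111 | 10 10 10 | 110 | 10 10 01 |

Figure 1: The gadget for $v_1+v_2+v_3\equiv1$, in the coordinates $(1,0),(1,1),\dots,(3,1)$. All other coordinates equal 1.

### 4.2 ANALYZING THE REDUCTION

**Lemma 6** *Some monotone monomial agrees with at least $17\,\mathrm{opt}(I)$ examples of $f(I)$.*

**Proof:** Let $a$ be an optimal assignment, and take $M=\bigwedge_{i=1}^n x_{i,1-a_i}$. This monomial rejects a row $s$ exactly when $s_i=1-a_i$ for one of the row's variables. So the only row of $E$ that it accepts is the restriction of $a$. Whenever $a$ satisfies $E$, it follows that $M$ agrees with one positive example and all 16 negative examples of $\phi(E)$. ∎

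**Lemma 7** *Every half-space agrees with at most $16m+\mathrm{opt}(I)$ examples of $f(I)$.*

**Proof:** Let $H=\{x:w\cdot x\ge\theta\}$. For each $i$, let $a_i$ be a bit $c$ that minimizes $w_{i,c}$. If $W$ is the sum of all the weights, then
$$w\cdot x(s)=W-w_{i,s_i}-w_{j,s_j}-w_{k,s_k}.$$
Hence an accepted row stays accepted when one of its bits $s_i$ is replaced by $a_i$.

Suppose that $H$ agrees with more than 16 of the 20 examples of $\phi(E)$. Then it accepts no violating row, since that would cost four mistakes. It must also accept some satisfying row. If any accepted row differed from $a$ in some bit, changing that bit would give an accepted row of the opposite parity, which is a violating row. So the only accepted row is the restriction of $a$. Therefore $a$ satisfies $E$, and $H$ agrees with exactly 17 examples of $\phi(E)$.

Thus each equation satisfied by $a$ contributes at most 17 agreements, and each other equation at most 16. The total is at most $16m+\mathrm{opt}(I)$. ∎

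## 5 MONOMIALS, HYPER-RECTANGLES AND BALLS

The remaining classes need only the following standard observation.

**Lemma 8** *Let $\mathcal C$ be any of the five classes. As functions on $\{0,1\}^d$,*
$$\text{monotone monomials}\;\subseteq\;\mathcal C\;\subseteq\;\text{half-spaces}.$$

**Proof:** For the first inclusion, consider $\bigwedge_{j\in J}x_j$. It is a monomial, and on the cube it coincides with

- the half-space $\sum_{j\in J}x_j\ge|J|$;
- the rectangle with sides $[1,2]$ for $j\in J$ and $[0,1]$ for $j\notin J$;
- the ball of squared radius $(d-|J|)/4$ whose center $z$ is 1 on $J$ and $1/2$ elsewhere, because $\|x-z\|^2=(d-|J|)/4+|\{j\in J:x_j=0\}|$.

For the second inclusion, write $\bar x_j=1-x_j$. A conjunction of $t$ literals holds exactly when their sum is at least $t$, which is a linear inequality. Each side of a rectangle admits both bits, one bit or neither, so a rectangle acts as a (possibly contradictory) conjunction of literals. Finally, since $x_j^2=x_j$, the condition $\|x-z\|^2\le r^2$ is the linear inequality $\sum_j(2z_j-1)x_j\ge\|z\|^2-r^2$. ∎

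**Proof of Theorem 4:** The sample $f(I)$ has $20m$ examples with points in $\{0,1\}^{2n}$, and can be written down in polynomial time. By Lemma 8, the lower bound of Lemma 6 and the upper bound of Lemma 7 both apply to $\mathcal C$. ∎

**Proof of Theorem 5:** Since $\gamma<34/33$, we can fix $\delta\in(0,1/4)$ with $17(1-\delta)>\gamma(33/2+\delta)$. Put $T=(33/2+\delta)m$. By Theorem 4,
$$
\begin{aligned}
\mathrm{opt}(I)\ge(1-\delta)m&\;\Longrightarrow\;\mathrm{opt}_{\mathcal C}(f(I))>\gamma T,\\
\mathrm{opt}(I)\le(1/2+\delta)m&\;\Longrightarrow\;\mathrm{opt}_{\mathcal C}(f(I))\le T.
\end{aligned}\tag{1}
$$
On input $f(I)$, a $\gamma$-approximation algorithm achieves more than $T$ agreements in the first case and at most $T$ in the second. Counting them decides the NP-hard problem of Theorem 3. ∎

## 6 COMPUTATIONAL ASPECTS OF MODEL SELECTION

A learner choosing a class might only want to know how well that class can fit the data. The gap (1) concerns the optimal value itself, so it gives the following strengthening of Corollaries 29–33 of [3].

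**Corollary 9** *For each of the five classes $\mathcal C$ and each $1\le\gamma<34/33$, it is NP-hard to compute, given $S$, a number between $\mathrm{opt}_{\mathcal C}(S)/\gamma$ and $\mathrm{opt}_{\mathcal C}(S)$.*

Moreover, neither $f(I)$ nor $T$ depends on the class. We may use the first line of (1) for monotone monomials and the second for whichever class the learner picks.

**Corollary 10** *For each $1\le\gamma<34/33$, it is NP-hard to come within a factor $\gamma$ of the agreement of the best monotone monomial, even if the output may belong to any of the five classes.*

Corollaries 26–28 of [3] address a separate question, that of samples which are hard for one class and separable by another. Our samples are hard for all five classes at once, and we do not reprove those corollaries.

## 7 CONCLUSION

The five inapproximability theorems of [3] follow from one truth-table gadget. Repeating the negative examples makes it unprofitable for a half-space to accept a violating row, and parity then leaves it at most one row to accept.

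This gadget does not reach the optimal factor $2-\epsilon$, since rejecting every point already agrees with $4/5$ of the sample. It would be interesting to know whether that factor has a comparably short derivation from Theorem 3.
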